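# Coded Video-on-Demand under Flash Crowds: Near-Optimal Catalog and Sublogarithmic Start-up with a Central Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ identical boxes that serve videos to one another. Each box stores the equivalent of $d$ videos, uploads $u$ times the playback rate, and uses at most $c$ connections at a time. Known schemes with a linear catalog and bounded $c$ require swarms to grow at a bounded rate, and they fail if an informed adversary switches boxes off. We remove both restrictions by coding across videos.

Our model is synchronous, and each video consists of $T$ sufficiently long chunks. A central scheduler may change connections in every round, and departures are announced one start-up delay in advance. Fix $u>1$, $0<a\le1$ and $0<\varepsilon<1$. For large $n$, we store $(1-\varepsilon)adn$ videos with $c=O(\log 2dT)$ and serve every sequence of requests, provided that at least $an$ boxes are active. The start-up delay is $O(\sqrt{\log n\log\log n})$ rounds.

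No scheme can store more than $d\lceil an\rceil$ videos. For bounded $c,d,T$ and a linear catalog, every scheme needs delay $\Omega(\log\log n)$, and every scheme that stores videos separately needs delay $\Omega(\log n)$. In this regime we also prove that the optimal delay is, up to a constant factor, the logarithm of the optimal query complexity of constant-rate locally decodable erasure codes.

**Keywords:** video-on-demand, scalability, flash crowds, locally decodable codes

## 1 Introduction

### 1.1 Background

Viennot, Boufkhad, Mathieu, de Montgolfier and Perino [1] asked when $n$ small boxes can host a catalog proportional to $n$ and still serve any demand. If only $an$ boxes are sure to be active, their memories hold about $adn$ videos. Spreading every video over all the boxes reaches this bound, but each viewer then needs a linear number of connections.

With a bounded number of connections, they identified three obstacles.

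1. The upload capacity must exceed the playback rate.
2. The audience of a video cannot grow faster than the video can be copied.
3. An adversary who knows the allocation can switch off the few boxes that hold a video, and then request it.

They obtained a linear catalog against such a *strong adversary* by bounding swarm growth and forbidding failures.

The second obstacle looks like a law of broadcasting. If a video starts on a few boxes and each box talks to a few others, then reaching everyone takes $\Omega(\log n)$ rounds. But a video need not start on a few boxes. If boxes store combinations of different videos, each video can be recoverable in many places at once, with little redundancy.

We show that this removes the second and third obstacles at almost no cost in storage or upload. We also characterize the start-up delay that remains.

### 1.2 Related Work

Server-free video-on-demand was proposed by Suh et al. [3]. Following [1], Boufkhad et al. [2] established the threshold $u=1$ for a linear catalog, with reliable boxes and bounded swarm growth. Tan and Massoulié [4] study content placement under stochastic demand. The time needed to build up copies during a flash crowd is analyzed in [5, 6].

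The closest work on informed adversaries is the IRIS system of Eikel and Scheideler [7], extended to writes in [8]. It also codes across data items, and it serves any batch of lookups with polylogarithmic time and work per server. It tolerates $\Theta(n^{1/\log\log n})$ blocked servers with constant redundancy, and a constant fraction of them with logarithmic redundancy. Like IRIS, we let fewer and fewer requests reach the more expensive decoding levels. IRIS is fully distributed, whereas our scheduler is not.

Ishai et al. [9] introduced batch codes to balance read loads, and related them to the locally decodable codes of Katz and Trevisan [11]. A version with erasures appears in [10]. The best published constant-rate locally decodable codes use $2^{O(\sqrt{\log n\log\log n})}$ queries (see [14]). They are due to Kopparty, Meir, Ron-Zewi and Saraf [13], and build on multiplicity codes [12]. We use their parameters and claim no improvement on them. Used directly, these codes would multiply the upload and the number of connections by the number of queries.

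We also borrow expander codes [15], the use of expanders to thin out erasures before local decoding [13, 16], and expander-based memory allocation [17]. The regular random allocation and the maximum flow argument are adapted from [1].

### 1.3 Contribution

All results concern the model of Section 2. It has identical boxes, long chunks, a central scheduler with free control traffic, connections chosen round by round, and announced departures.

Our main result is Theorem 3. For every fixed $u>1$, one scheme has all of the following properties:

- its catalog is within a factor $1-\varepsilon$ of the storage bound $adn$;
- its number of connections does not depend on $n$;
- it serves any requests, with no bound on swarm growth;
- it works whichever $an$ boxes the strong adversary leaves active;
- its start-up delay is $O(\sqrt{\log n\log\log n})$ rounds.

For bounded $c,d,T$ and a linear catalog, Theorem 1 shows that no scheme which stores videos separately can achieve this delay, whatever coding it uses within a video or in the network. It also shows that no scheme has delay $o(\log\log n)$.

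We do not close the gap between these bounds. Instead, Theorem 4 proves that it is the same gap as for codes. In the same regime, delay $O(\lambda)$ is achievable if and only if there are constant-rate locally decodable erasure codes with $2^{O(\lambda)}$ queries. It follows that flash crowds and targeted failures cost the same delay. It also follows that any fixed upload above 1 is as good as unlimited upload, up to constant factors.

The main step is Theorem 2, which turns a code with $q$ queries into a scheme whose upload and connections do not depend on $q$. Most requests are served directly. A very large crowd shares each decoding among $\mathrm{poly}(q)$ viewers. For the remaining requests, we add parities that make expensive decodings rare, even under adversarial erasures.

Section 3 gives the necessary conditions, Section 4 builds the scheme, and Section 5 draws the consequences. Two proofs that use standard methods are in Appendix A.

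## 2 Model

| Symbol | Meaning |
|---|---|
| $n$ | Number of boxes |
| $m$ | Number of videos (catalog size) |
| $T$ | Number of chunks per video |
| $d$, $D=dT$ | Memory of a box, in videos and in chunks |
| $u$ | Upload capacity of a box, in chunks per round |
| $c$ | Maximum number of connections per round, in each direction |
| $a$ | Minimum fraction of active boxes |
| $h$ | Start-up delay, in rounds |

*Table 1: Key parameters. Logarithms are to base 2.*

**Video system.** Time is divided into rounds, and playing one chunk takes one round. A chunk is a string of $L$ bits and is our unit of data. Our constructions take $L$ to be a multiple of a suitable integer that depends on the parameters. The lower bounds hold for every $L$. Each box has a memory of $D=dT$ chunks, where $d$ and $T$ are positive integers. This memory includes the data that the box is relaying.

**Connections.** In a round, a box sends messages of total size at most $u$, computed from its memory. It sends to at most $c$ boxes and receives from at most $c$ boxes. From its memory and the messages received, it then computes its new memory and possibly a chunk to play. Data thus travels one hop per round. Local computation is free.

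**Adversary.** At the start of round $t\ge1$, the adversary chooses a set $A_t$ of at least $an$ *active* boxes. It may have each of them request one arbitrary chunk. This covers normal playback, zapping, seeking and flash crowds. The adversary knows the allocation and all decisions of the scheduler.

A scheme has *delay* $h$ if every chunk requested in round $t$ is played at the end of round $t+h-1$. A departing box keeps working until the requests issued while it was active are due. Thus the boxes that work in round $t$ are those of
$$U_t=A_{t-h+1}\cup\dots\cup A_t,$$
where $A_t=A_1$ for $t<1$. The other boxes are silent and keep their memory.

**Video scheme.** The *allocation* sets the initial memories to arbitrary functions of the catalog. It is *separate* if each initial memory is divided into fixed fields, each of which depends on a single video. The *scheduler* chooses the connections, message lengths and computations of each round. It is deterministic. It sees past and present events, but not future events or the content of the videos.

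**Video data manipulations.** A *code* of dimension $k$ and length $N$ is a map $\Sigma^k\to\Sigma^N$, where $\Sigma=\{0,1\}^\ell$ for some $\ell\ge1$. It need not be linear. It is *systematic* if the message is a prefix of the codeword. A binary code acts on any such alphabet bit by bit.

A *recovery set* of a message symbol is a set of positions whose values always determine it. The symbol is *$z$-blocked* by a set $E$ of positions if all its recovery sets of size at most $z$ meet $E$.

A code is *$(q,f)$-local* if no set of fewer than $f$ positions $q$-blocks a message symbol. This is the zero-error, erasure form of local decodability. It is preserved by appending symbols, by placing copies of the code side by side, and by fixing some message symbols to zero.

## 3 Necessary Conditions for Catalog Size and Delay

Two bounds follow from counting. First, the adversary may keep the same $\lceil an\rceil$ boxes active forever. Their memories must then determine the catalog, so
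$$m\le d\lceil an\rceil. \tag{1}$$

Second, let every box request all $mT$ chunks in turn. Some box receives at most $u(mT+h)$ units of data in the process, so $mT\le D+u(mT+h)$. For $u<1$ this gives $m\le(d+h/T)/(1-u)$. Coding therefore does not remove the upload threshold.

For the delay, we need only two simple families of scenarios. In both, the active set never changes and all requests are made in round 1.

- In the *crowd test*, all boxes are active and request the same arbitrary chunk.
- In the *failure test*, an arbitrary set of at most $(1-a)n$ boxes is inactive, and one active box requests an arbitrary chunk.

**Theorem 1.** *Consider a scheme with any upload capacity. Suppose that it passes the crowd test, in which case set $\kappa=1$, or that $a<1$ and it passes the failure test, in which case set $\kappa=1-a$. Let $q=(c+1)^h$. Then:*

1. *Its allocation is a $(Dq,\kappa n/q)$-local code of dimension $mT$ and length $Dn$.*
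2. *We have $q\ge \log(\kappa n)/\log(8dn/m)$.*
3. *If the allocation is separate, then $q^2\ge\kappa m/D$.*

For bounded $c,d,T$, fixed $a$ and $m=\Omega(n)$, this gives $h=\Omega(\log\log n)$ in general, and $h=\Omega(\log n)$ for separate allocations. The proof of item 2 is the sampling argument of [11].

**Proof.** Fix a chunk and a scenario in which it is requested. For a requesting box $x$, let $R_x$ be the set of boxes whose data can reach $x$ during rounds $1,\dots,h$. Then $|R_x|\le q$, and the initial memories of $R_x$ determine the chunk.

Let $X$ be a set of fewer than $\kappa n/q$ boxes. In the crowd test, every box belongs to at most $q$ of the $n$ sets $R_x$, so one of these sets avoids $X$. In the failure test, we obtain a set $R_x$ that avoids $X$ by making $X$ inactive. Viewing each memory as $D$ symbols proves item 1.

Choosing such sets one after another gives, for each chunk, $\psi=\lceil\kappa n/q^2\rceil$ disjoint sets of at most $q$ boxes, each of which determines it.

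Now sample each box independently with probability $p=\psi^{-1/q}$. The sample determines a given chunk with probability at least $1-(1-1/\psi)^\psi\ge1/2$. On the other hand, $j$ boxes determine at most $jD$ chunks. Taking expectations gives $mT/2\le pnD$. Hence
$$\kappa n\le q^2\psi\le q^2(2dn/m)^q\le(8dn/m)^q,$$
which is item 2.

If the allocation is separate, each of the $\psi$ sets holds at least one unit of data about the video concerned. Summing over the videos gives $m\psi\le Dn$, which proves item 3. ∎

## 4 Coded Video Scheme against the Strong Adversary

This section proves a converse to the first item of Theorem 1.

**Theorem 2.** *Fix $u>1$, $0<a\le1$ and $0<\varepsilon<1$. There is a constant $C$ such that the following holds for all $n\ge C$, all $d,T\ge1$, all $2\le q\le n^{1/10}$ and all $F\ge2$.*

*Suppose that there is a systematic $(q,n/q)$-local code of dimension at least $mT$ and length at most $(1-\varepsilon)aDn$. Then, in the model of Section 2, some scheme with catalog size $m$ serves every infinite sequence of events with*
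$$c\le CF^2\log(2D)\qquad\text{and}\qquad h\le C\left(1+\frac{\log q}{\log F}\right).$$

The parameter $F$ trades connections for delay. The main case is $F=2$.

### 4.1 Making Expensive Decodings Rare

Failures may make a small constant fraction of the code unreadable. We cannot spend $q$ reads on each affected request. We therefore add parities until the cost of decoding has a rapidly decreasing tail.

The building block is the following form of the codes of [12, 13]. We need it for every large dimension, so we prove it in Appendix A.

**Lemma 1.** *For every large $k$, there is a systematic binary linear code of dimension $k$ and length at most $k(1+1/\log k)$ that is $(q_0(k),k/q_0(k))$-local, where $q_0(k)=2^{O(\sqrt{\log k\log\log k})}$.*

We also use a theorem of Marcus, Spielman and Srivastava [18]. For every $\Delta\ge3$ and every $V$, there is a $\Delta$-regular bipartite multigraph with $V$ vertices per side whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$. By the expander mixing lemma, two sets of at most $H$ vertices, one on each side, are joined by at most
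$$\Delta H^2/V+2\sqrt\Delta\,H \tag{2}$$
edges.

**Lemma 2.** *For every $0<\theta<1$, there are $b\ge2$ and $\gamma>0$ such that the following holds for large $n$ and $2\le q\le n^{1/10}$. Any systematic $(q,n/q)$-local code of length $N\ge\theta n$ can be extended by at most $\theta N$ symbols so that, for every set $E$ of at most $\gamma n$ positions:*

1. *for every $z\ge b$, at most $|E|/z^3$ message symbols are $z$-blocked by $E$;*
2. *no message symbol is $bq^3$-blocked by $E$.*

**Proof.** *One layer.* Let $\beta$ be a large integer with $\Delta=\beta^{16}\le\theta n$. Since $q_0(\Delta)\le\beta$, the code of Lemma 1 with dimension $\Delta$ is $(\beta,\Delta/\beta)$-local.

Given a word of length $M\ge\theta n$, take the above graph with $V=\lceil M/\Delta\rceil$. Write the symbols of the word on distinct edges, and zeros on the remaining edges. At each vertex, encode the $\Delta$ incident symbols with Lemma 1, and append the parity symbols to the word. This adds at most $2V\Delta/\log\Delta\le M/\log\beta$ symbols.

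Let $E$ be a set of at most $\theta n/\beta^9$ positions of the extended word. Call a vertex *heavy* if at least $\Delta/\beta$ positions of its local codeword lie in $E$. The local codewords on one side are disjoint, so each side has at most $\beta|E|/\Delta$ heavy vertices.

Let $E'$ be the set of old positions whose edge has two heavy ends. By (2),
$$|E'|\le\frac{\beta^2|E|^2}{\theta n}+\frac{2|E|}{\beta^7}\le\frac{3|E|}{\beta^7}\le\frac{|E|}{\beta^6}. \tag{3}$$
Every old position outside $E'$ has an end that is not heavy. It is therefore determined by at most $\beta$ positions outside $E$.

*Nesting the layers.* Let $b$ be a large integer, and define
$$\beta_1=b,\qquad z_j=\beta_1\cdots\beta_j,\qquad \beta_{j+1}=\lfloor\sqrt{z_j}\rfloor.$$
Let $I\ge1$ be the first index with $z_I\ge q$. Apply layers with parameters $\beta_I,\dots,\beta_1$ to the given codeword, in this order. Each layer is applied to the whole word built so far.

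For $j\le I$ we have $\beta_j^{16}\le\max(b^{16},q^8)\le\theta n$, as required. Moreover $\log\beta_{j+1}\ge\frac13\log z_j$, so $\log z_j$ grows geometrically and $\sum_j1/\log\beta_j=O(1/\log b)$. If $b$ is large enough, the length grows by a factor of at most $1+\theta$.

Set $\gamma=\theta/b^9$. Starting from $E_0=E$, remove the layers one at a time, and let $E_j=E_{j-1}'$ be the set produced by layer $j$. By induction, (3) gives
$$|E_j|\le|E|/z_j^6.$$
The size condition for the next layer holds because $\beta_{j+1}^9\le z_j^6$. Every remaining position outside $E_j$ is determined by at most $z_j$ positions outside $E$. Since the code is systematic, at most $|E_j|$ message symbols are $z_j$-blocked by $E$.

Finally, $|E_I|<n/q$. The original code thus recovers every message symbol from at most $q$ positions outside $E_I$. Hence no symbol is $z_{I+1}$-blocked by $E$, where $z_{I+1}=qz_I$. Since $z_I\le\max(b,q^{3/2})$, item 2 follows.

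For $1\le j\le I$ we have $z_{j+1}\le z_j^2$. So if $z_j\le z<z_{j+1}$, the number of $z$-blocked symbols is at most $|E|/z_j^6\le|E|/z^3$. For $z\ge z_{I+1}$ it is zero. This proves item 1. ∎

### 4.2 Random Allocation and Maximum Flow

Each code symbol will be stored as $r$ *pieces*, any $s$ of which determine it. The next lemma places the pieces. It is proved in Appendix A.

**Lemma 3.** *For every $0<\eta<1$, there is $C_1$ with the following property. If $M\le Dn$ and $r\ge C_1\log(2D)$, then $r$ pieces of each of $M$ symbols can be placed in the boxes, at most $\lceil Mr/n\rceil$ per box, so that:*

> *(S) For every set $B$ of boxes, at most $\eta|B|$ symbols have more than $(|B|/n+\eta)r$ pieces in $B$.*

A *read* of a symbol collects $s$ distinct pieces of it. Property (S) lets us balance reads almost perfectly.

**Lemma 4.** *Let $0<\theta<a/4$, $K\ge1$ and $s=\lfloor(a-\theta)r\rfloor$. Assume (S) with $\eta\le\theta^2/(2K+6)$, and let $U$ be a set of at least $an$ boxes.*

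*Consider $W\le2|U|$ reads. Suppose that each symbol is read at most $K+1$ times, and that each symbol read has at least $(a-\eta)r$ pieces in $U$. Then the reads can be served from $U$ so that no box supplies more than*
$$\Lambda=\lceil s(W/|U|+\theta)\rceil$$
*pieces.*

**Proof.** Join a source to each read with capacity $s$. Join each read to each box of $U$, with capacity equal to the number of pieces of its symbol in that box. Join each box to a sink with capacity $\Lambda$.

For $B\subseteq U$, define the *deficit* of a read as $\max(0,s-y)$, where $y$ is the number of pieces of its symbol in $U\setminus B$. By the integral max-flow min-cut theorem, it suffices to show that the total deficit is at most $\Lambda|B|$ for every $B$. Write $|U|=\alpha n$ and $|B|=\xi n$.

Suppose first that $\xi\le\theta/2$. A symbol with positive deficit has more than $(\theta-\eta)r\ge(\xi+\eta)r$ pieces in $B$. By (S), the total deficit is at most $(K+1)s\eta|B|\le\theta s|B|$.

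Suppose now that $\xi>\theta/2$. Apply (S) to the complement of $U\setminus B$. All but $\eta n$ symbols have at least $(\alpha-\xi-\eta)r$ pieces in $U\setminus B$. Since $s\le\alpha r$, a read of such a symbol has deficit at most $s(\xi+\eta)/\alpha$. The total deficit is therefore at most
$$\frac{Ws(\xi+\eta)}{\alpha}+(K+1)s\eta n\le s|B|\frac W{|U|}+(K+3)s\eta n.$$
Since $n<2|B|/\theta$, the last term is at most $\theta s|B|$. ∎

### 4.3 Parameters and Stored Data

We now start the proof of Theorem 2. Choose $0<\theta<(1-\varepsilon)a/4$ so that
$$1+5\theta\le u\qquad\text{and}\qquad\frac{(1+\theta)(1-\varepsilon)a}{a-2\theta}+3\theta\le1. \tag{4}$$
Take $b$ and $\gamma$ from Lemma 2, and decrease $\gamma$ if necessary so that $\gamma\le\theta a$. Choose an integer $j_0$ with
$$2^{j_0}\ge b\qquad\text{and}\qquad\sum_{j\ge j_0}80j\,4^{-j}\le\gamma/2. \tag{5}$$
Set $K=8^{j_0}$ and $\eta=\min\{\gamma/2,\ \theta^2/(2K+6)\}$. All these constants depend only on $u$, $a$ and $\varepsilon$.

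Take $r=O(\log 2D)$ large enough for Lemma 3, and large enough that $s=\lfloor(a-\theta)r\rfloor$ satisfies $s\ge1/\theta$ and $s\ge(a-2\theta)r$. After increasing $F$ by a bounded factor, we may assume that it is a power of two with $1/(F-1)\le\gamma/2$. Set
$$S=\lceil F/\theta\rceil,\qquad J=\max\{j_0,\lceil\log(bq^3)\rceil\},\qquad \delta_j=\lceil j/\log F\rceil,\qquad h=5\delta_J+1.$$
This value of $h$ satisfies the bound of the theorem.

Pad the given code with zeros to length $\lfloor(1-\varepsilon)aDn\rfloor$, and extend it by Lemma 2. The resulting length $M$ satisfies
$$M\le(1+\theta)(1-\varepsilon)aDn\le Dn.$$

Cut each chunk into $S$ equal *stripes*, each a sequence of letters of the code alphabet. Apply the code letter by letter to the $mT$ chunks, setting any unused message symbols to zero. This gives $M$ symbols of unit size, among which are the chunks themselves.

Encode each stripe of each symbol with a Reed–Solomon code of dimension $s$ and length $r$. The $i$-th piece of a symbol consists of the $i$-th fragments of its stripes, and has size $1/s$. Place the pieces according to Lemma 3. They are never moved or modified.

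### 4.4 Scheduler

The requests of round $t$ form a *batch*, which is due in round $t^*=t+h-1$. Let $E_t$ be the set of symbols with fewer than $(a-\eta)r$ pieces in $A_t$. Property (S), applied to the complement of $A_t$, gives
$$|E_t|\le\eta n\le\gamma n/2.$$

For each round $\tau$, the scheduler keeps a set $Z_\tau$ of symbols *booked* for reading in that round. These sets are initially empty. For each chunk, let $p$ be its number of requests in the batch. The scheduler proceeds as follows.

1. If $p\le K$ and the chunk is not in $E_t$, each of its viewers reads it directly in round $t^*$.
2. Otherwise, its viewers are divided into *groups* of size $8^J$, with at most one smaller group.
3. The groups are processed one at a time. A group of size $g$ receives the least *level* $j\in\{j_0,\dots,J\}$ such that $g\le8^j$ and the chunk is not $2^j$-blocked by $E_t\cup Z_{t^*-5\delta_j}$. A recovery set of size at most $2^j$ that avoids this union is then added to $Z_{t^*-5\delta_j}$.

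Booked symbols are thus treated as erased. This is how one code handles both congestion and failures.

**Claim.** *Every group receives a level. In each batch, at most $16n/8^j$ groups have level $j$. At all times, $|Z_\tau|\le\gamma n/2$ for every $\tau$.*

**Proof.** We use induction over the groups, in the order in which they are processed. Just before the current group is processed, $|E_t\cup Z_\tau|\le\gamma n$ for every $\tau$. By item 2 of Lemma 2, level $J$ is available.

A chunk with $p>K$ requests produces at most $\lceil p/K\rceil\le2p/K$ groups. Any other chunk produces at most one group, and only if it lies in $E_t$. The batch therefore has at most $2n/K+\eta n\le3n/8^{j_0}$ groups. This proves the bound for level $j_0$.

Now let $j_0\le j<J$. Consider the groups of this batch that have received level $j+1$, including the current group if it does. At most $n/8^j$ of them have size greater than $8^j$. The others have size less than $8^J$, so they concern distinct chunks.

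Each of these chunks was $2^j$-blocked when its group was processed. Bookings only grow, so all of them are $2^j$-blocked by $E_t\cup Z_{t^*-5\delta_j}$ as it stands just before the current booking. By item 1 of Lemma 2, there are at most $n/8^j$ of them. The total is at most $2n/8^j=16n/8^{j+1}$.

For given $\tau$ and $j$, only one batch can make level-$j$ bookings in $Z_\tau$. Hence, after the current booking, (5) gives
$$|Z_\tau|\le\sum_{j\ge j_0}2^j\cdot\frac{16n}{8^j}\le\frac{\gamma n}{2}.\qquad∎$$

**Serving a group.** We describe the transfers in terms of *relays*. A relay is a virtual node that is created and receives data in one round, sends data in the next round, and then disappears. A group of level $j$ and size $g$ is served in four phases.

1. *Reading.* In round $t^*-5\delta_j\ge t$, create $2^j$ relays with $j$-bit addresses. Each symbol of the recovery set is read by a different relay.
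2. *Decoding, in $\delta_j$ rounds.* Cut every stripe into $2^j$ equal slices of whole letters. Slice $w$ of the symbol read at address $v$ travels to address $w$ through a butterfly network. Each round corrects the next block of at most $\log F$ address bits. At the end, relay $w$ holds slice $w$ of every symbol of the recovery set, and computes slice $w$ of the requested chunk.
3. *Gathering, in $\delta_j$ rounds.* A tree of arity at most $F$ collects the decoded slices in one relay.
4. *Spreading, in $3\delta_j$ rounds.* For $\ell=3\delta_j,\dots,1$, exactly $\lceil g/F^\ell\rceil$ relays hold the chunk at the end of round $t^*-\ell$. Each forwards it to at most $F$ new relays or, in round $t^*$, to at most $F$ viewers. This starts from a single relay because $g\le8^j\le F^{3\delta_j}$.

Each relay receives at most one unit of data, either through a read or from at most $F$ relays. It sends at most $F$ units in total, to at most $F$ destinations.

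In round $t^*-\ell$, for $1\le\ell\le5\delta_j$, the group creates at most $2^j+g/F^\ell$ relays. In any given round, level-$j$ groups from at most $5\delta_j\le5j$ batches create relays. Also, each value of $\ell$ corresponds to one batch, whose group sizes add up to at most $n$. By the Claim and (5), the number of relays created in one round is at most
$$\sum_{j\ge j_0}5j\cdot\frac{16n}{8^j}\cdot2^j+\sum_{\ell\ge1}\frac n{F^\ell}\le\gamma n. \tag{6}$$

**Hosting the relays.** The stripes are processed independently and identically. Each relay therefore splits into $S$ *jobs*, one per stripe. A job holds at most $1/S$ units and uploads at most $F/S\le\theta$ units.

The jobs that send in round $\tau$ are all known at the start of round $\tau-1$. Sort them by decreasing upload, and deal them cyclically to the boxes of $A_{\tau-h+1}$. Since $h\ge2$, this set is already known, and its boxes work in both rounds $\tau-1$ and $\tau$.

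By (6) and $\gamma\le\theta a$, each box receives at most $\theta S+1$ jobs. Because the jobs are dealt in sorted order, the upload of a box exceeds the average by at most that of one job.

### 4.5 Correctness

Every request is delivered in its due round by construction. It remains to check the capacities.

Fix a round $\tau$ and let $A=A_{\tau-h+1}\subseteq U_\tau$. Among the requests due in this round, let $W_1$ be served directly and $W_2$ through groups. Then $W_1+W_2\le|A|$.

*Upload.* The round contains
$$W=W_1+|Z_\tau|\le W_1+\theta|A|\le2|U_\tau|$$
reads. Each symbol is read at most $K$ times directly and at most once through a booking. Each read concerns a symbol outside $E_t$, for some $t$ with $A_t\subseteq U_\tau$. Lemma 4 therefore applies with $U=U_\tau$, and the reads cost each box at most
$$\frac{\Lambda}{s}\le\frac W{|U_\tau|}+\theta+\frac1s\le\frac{W_1}{|A|}+3\theta.$$

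The relays send $W_2$ units to viewers and, by (6), at most $\gamma n$ units to new relays. They cost each box at most
$$\frac{W_2+\gamma n}{|A|}+\theta\le\frac{W_2}{|A|}+2\theta.$$
The total upload of a box is at most $1+5\theta\le u$.

*Memory.* The pieces in a box occupy at most
$$\frac{\lceil Mr/n\rceil}{s}\le\frac{(1+\theta)(1-\varepsilon)aD}{a-2\theta}+\theta.$$
Its jobs occupy at most $(\theta S+1)/S\le2\theta$. By (4) and $D\ge1$, the sum is at most $D$.

*Connections.* A box supplies $O(s)$ pieces, each to at most $S$ boxes. It hosts $O(S)$ sending jobs, each with at most $F$ destinations, and $O(S)$ receiving jobs, each with at most $\max(s,F)$ sources. As a viewer, it has at most $\max(s,S)$ sources. Hence $c=O(S(s+F))=O(F^2\log 2D)$.

This completes the proof of Theorem 2. ∎

## 5 Catalog Size versus Start-up Delay

### 5.1 Achievable Catalogs

**Theorem 3.** *Fix $u>1$, $0<a\le1$ and $0<\varepsilon<1$. In the model of Section 2, for all large $n$ and all $d,T\ge1$, there is a scheme that serves every infinite sequence of events with*
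$$m\ge(1-\varepsilon)adn,\qquad c=O(\log 2dT),\qquad h=O\big(\sqrt{\log n\log\log n}\big).$$
*There are also schemes that serve every such sequence with either of the following sets of parameters:*

1. *$m\ge(1-\varepsilon)adn$, $\ c=2^{O(\sqrt{\log n\log\log n})}\log(2dT)$ and $h=O(1)$;*
2. *$m\ge dn^{1-\varepsilon}$, $\ c=O(\log 2dT)$ and $h=O(\log\log n)$.*

*The implied constants and the threshold on $n$ depend only on $u$, $a$ and $\varepsilon$.*

For fixed $d$ and $T$, Theorem 1 shows that a separate allocation would need $h=\Omega(\log n)$ in the main statement and in item 2. It would need $c=n^{\Omega(1)}$ in item 1.

**Proof.** Let $m=\lceil(1-\varepsilon)adn\rceil$ and $k=\lceil\varepsilon an/4\rceil$. Place $\lceil mT/k\rceil$ copies of the code of Lemma 1 side by side. Since $mT\le(1-\varepsilon)aDn+D$, for large $n$ the total length is at most
$$(mT+k)(1+1/\log k)\le(1-\varepsilon/2)aDn.$$
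This code is $(q,n/q)$-local for $q=4q_0(k)/(\varepsilon a)$. Theorem 2 gives the main statement with $F=2$, and item 1 with $F=q$.

For item 2, use the code of Appendix A.1 with $\rho=1$, which is a Reed–Muller code. Let $Q$ be the least power of two with $Q\ge(\log n)^{2/\varepsilon}$. Let $\nu$ be the largest integer with $N_0=Q^\nu\log Q\le an/2$, so that $N_0\ge an/(2Q)$.

By (8), this code is $(Q^3,n/Q^3)$-local for large $n$. Since $2\nu\le\log n\le Q^{\varepsilon/2}$, its dimension is at least
$$\frac{(Q-1)^\nu\log Q}{\nu!}\ge N_0(2\nu)^{-\nu}\ge N_0\,n^{-\varepsilon/2}\ge n^{1-\varepsilon}.$$
Take $D$ copies, of total length at most $aDn/2$, and apply Theorem 2 with $q=Q^3$ and $F=2$. ∎

### 5.2 Equivalence with Local Decoding

**Theorem 4.** *Fix $u>1$, $0<a<1$, $d$ and $T$, and let $\lambda(n)\ge1$ be nondecreasing. In the model of Section 2, the following statements, each understood for all large $n$, are equivalent.*

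1. *Some scheme with upload $u$, $m=\Omega(n)$, $c=O(1)$ and $h=O(\lambda(n))$ serves every sequence of events.*
2. *Some scheme with unlimited upload, $m=\Omega(n)$, $c=O(1)$ and $h=O(\lambda(n))$ passes the crowd test.*
3. *Some scheme with unlimited upload, $m=\Omega(n)$, $c=O(1)$ and $h=O(\lambda(n))$ passes the failure test.*
4. *Over some alphabet, which may depend on $n$, there is a $(q,n/q)$-local code of dimension $\Omega(n)$ and length $O(n)$ with $q=2^{O(\lambda(n))}$.*

**Proof.** Statement 1 implies statements 2 and 3. Each of these implies statement 4 by Theorem 1, with $q=D(c+1)^h/\kappa$.

Assume statement 4, with length at most $C_2n$ for some $C_2\ge1$. Take the code for $n'=\lfloor an/(4C_2)\rfloor$, and prepend the message to each codeword. The dimension of an injective code is at most its length. We thus obtain a systematic code of dimension $\Omega(n)$ and length at most $an/2$.

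This code is $(q',n/q')$-local for $q'=qn/n'=2^{O(\lambda(n))}$. If $q'\le n^{1/10}$, Theorem 2 with $F=2$ gives the required scheme. Otherwise $\lambda(n)=\Omega(\log n)$ for this value of $n$, and Theorem 3 gives it. ∎

## 6 Conclusion

With a central scheduler and announced departures, any fixed upload above the playback rate lets identical boxes use almost all of their active storage for the catalog. The number of connections does not grow with $n$, and neither flash crowds nor targeted departures need to be excluded. For bounded $c,d,T$ and a linear catalog, the optimal delay lies between $\Omega(\log\log n)$ and $O(\sqrt{\log n\log\log n})$. Finding its order amounts to finding the order of $\log q$ for constant-rate local codes.

Two practical questions remain open. The first is whether the scheduler can be distributed without losing the sublogarithmic delay. The second concerns unannounced crashes. Since the stored pieces never change, the scheduler can be restarted after a crash and pending requests issued again. However, we prove no delay bound under repeated crashes.

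## Appendix A

### A.1 Multiplicity codes (proof of Lemma 1)

Let $Q$ be a power of two, and let $\nu\ge1$ and $1\le\rho\le Q$ be integers. Consider the polynomials $P$ in $\nu$ variables over $\mathbb F_Q$ of degree less than $\rho(Q-1)$.

Encode $P$ by listing, for every $x\in\mathbb F_Q^\nu$, the coefficients of the monomials of degree less than $\rho$ in $P(x+X)$. There are $\sigma=\binom{\rho+\nu-1}{\nu}\le\rho^\nu$ such coefficients at each point. Writing field elements in a basis over $\mathbb F_2$ gives a binary linear code of length $N_0=\sigma Q^\nu\log Q$.

*Dimension.* For a nonzero polynomial $P$, the orders of vanishing at the points of $\mathbb F_Q^\nu$ add up to at most $Q^{\nu-1}\deg P$ [19]. The encoding is therefore injective, and its dimension $k_0$ is at least $(\rho(Q-1))^\nu(\log Q)/\nu!$. Since $\sigma\le(\rho+\nu)^\nu/\nu!$,
$$\frac{k_0}{N_0}\ge\left(\frac{1-1/Q}{1+\nu/\rho}\right)^\nu\ge1-\frac\nu Q-\frac{\nu^2}\rho. \tag{7}$$

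*Locality.* Fix a point $x$ and a set $G\subseteq\mathbb F_Q$ of size $\rho$. For $w\in\mathbb F_Q^\nu$, let
$$R_w=\{x+y(w+v):\ y\in\mathbb F_Q\setminus\{0\},\ v\in G^\nu\}.$$
Fix $v\in G^\nu$. The data at $R_w$ determines the univariate polynomial $P(x+Y(w+v))$ modulo $(Y-y)^\rho$, for every $y\ne0$. By the degree bound, it determines this polynomial.

The coefficient of $Y^j$ in this polynomial is $P_j(w+v)$, where $P_j$ is the homogeneous part of degree $j$ of $P(x+X)$. For $j<\rho$, the values on the grid $w+G^\nu$ determine $P_j$. Thus the data at $R_w$ determines all the data at $x$.

If $w$ is uniform, each of the fewer than $Q\rho^\nu$ points listed in $R_w$ is uniform. So if fewer than $Q^{\nu-1}/\rho^\nu$ bits are erased, some $R_w$ contains no erased bit. Taking an information set as the message gives a systematic code that is
$$\big(\sigma Q\rho^\nu\log Q,\ \ Q^{\nu-1}/\rho^\nu\big)\text{-local}. \tag{8}$$
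The product of these two parameters is $N_0$.

*Parameters.* Given a large $k$, let $\omega=\sqrt{\log k\log\log k}$, $\nu=\lceil(\log k)/\omega\rceil$ and $\rho=\lceil\log^2k\rceil$. Then $\rho^\nu=2^{O(\omega)}$.

Let $Q$ be the largest power of two for which $N_0\le k/\log^2k$. Then $\log Q=(1+o(1))\omega$, so $Q\ge\rho$. By maximality, $N_0\ge k/(2^{\nu+1}\log^2k)$.

By (7), the rate is $1-o(1/\log k)$. By (8), the code is $(2^{O(\omega)},k2^{-O(\omega)})$-local. Place $\lceil k/k_0\rceil$ copies side by side, and fix the surplus message bits to zero. The total length is at most $kN_0/k_0+N_0\le k(1+1/\log k)$. ∎

### A.2 Random allocation (proof of Lemma 3)

Give each box $\lceil Mr/n\rceil$ slots, and map the pieces to slots by a uniformly random injection.

Fix a set $B$ of $i=\xi n$ boxes. We may assume that $i\ge1$ and $\xi+\eta<1$, since (S) is otherwise trivial. Let $j=\lfloor\eta i\rfloor+1$. If (S) fails for $B$, then some $j$ symbols together have more than $(\xi+\eta)rj$ pieces in $B$.

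For $j$ fixed symbols, this number of pieces is hypergeometric. By Hoeffding's bound for sampling without replacement [20], the probability of this event is at most $\exp(-rj\,\mathrm{KL})$, where $\mathrm{KL}$ is the relative entropy of $\mathrm{Bernoulli}(\xi+\eta)$ with respect to $\mathrm{Bernoulli}(\xi)$. We have
$$\mathrm{KL}\ge\max\{2\eta^2,\ \eta\ln(1/\xi)-\ln2\}\ge\zeta\ln(e/\xi)$$
for some $\zeta>0$ that depends only on $\eta$.

There are $\binom ni\le(e/\xi)^{j/\eta}$ choices for $B$, and $\binom Mj\le(eD/(\eta\xi))^j$ choices for the symbols. The probability that (S) fails for some set of size $i$ is therefore at most
$$\left[\frac D\eta\left(\frac e\xi\right)^{1+1/\eta-\zeta r}\right]^j.$$
If $r\ge C_1\log(2D)$ with $C_1$ large enough, the bracket is at most $3^{-1/\eta}$, so this probability is at most $3^{-i}$. Summing over $i\ge1$ shows that (S) holds with probability at least $1/2$. ∎
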